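# The Binomial Law for the Gaussian Lasso: Gradient Complexity at Every Accuracy, up to an Additive Polylogarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradient evaluations are needed to solve a Lasso problem with $n$ Gaussian samples in dimension $d$. We assume that features and response have a well-conditioned joint covariance, that the feature covariance is known, and that the solution has $s$ nonzero entries, where $s\le(1-c)n$ and $s\log(ed/s)=O(n)$. At any fixed confidence level, and for every accuracy $\varepsilon\ge0$, the optimal number is the least $t$ with $\binom st/\binom nt\le\varepsilon$, up to an additive polylogarithmic term. The lower bound holds for all adaptive randomized methods, and a two-stage conjugate gradient method attains it. We also prove a lower bound for other polyhedral regularizers. Finally, when $s=o(n)$, we show that large fixed mini-batches cannot improve the leading-order rate per pass within an explicit budget of calls.

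## 1 Introduction

In high-dimensional regression one observes a design $A\in\mathbb R^{n\times d}$ and responses $b\in\mathbb R^n$, and estimates the population parameter by

$$x^\star\in\arg\min_{x\in\mathbb R^d}\{F(x):=f(x)+\lambda g(x)\},\qquad f(x):=\frac1{2n}\|Ax-b\|_2^2. \tag{1}$$

The regularizer $g$ forces $x^\star$ onto a low-dimensional set. For the Lasso, $g=\|\cdot\|_1$, that dimension is the number $s$ of nonzero entries. The statistical value of a small $s$ is well understood. We ask for its computational value: how fast can the best first-order method approach $x^\star$, as a function of $s$?

### 1.1 Accelerated optimization and the solution's structure

Accelerated variance-reduced methods such as Katyusha [3] are nearly optimal for worst-case finite sums [4], but their bounds ignore the solution's structure. Agarwal et al. [2] used restricted strong convexity (RSC) to prove linear convergence of proximal gradient descent down to the statistical precision. Tang et al. [1] obtained an accelerated rate in this framework by restarting Katyusha. Their Lasso experiments show more than their theorem does: convergence continues to arbitrary accuracy, and it is faster for sparser solutions. They left the arbitrary-accuracy regime for future work.

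Linear convergence to the exact solution is known for homotopy methods [7], and locally after support identification [8]. Oymak et al. [9] relate the rate of projected gradient descent to the sample size and the signal's complexity. These results concern particular algorithms. The recent near-optimal methods for smooth functions on the $\ell_1$ ball [5, 6] concern worst-case sublinear rates.

### 1.2 Gaussian designs and lower bounds

Without a regularizer, the residuals of conjugate gradients (CG) on Wishart matrices have explicit laws, given by products of chi variables [12, 13]. Pedregosa and Scieur [14] find the best average-case methods among those that stay in the span of past gradients. Braverman et al. [15] prove lower bounds for arbitrary algorithms on ill-conditioned Wishart matrices. They use the fact that the Schur complement left by adaptive queries is again Wishart, which is also our starting point.

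For the Lasso, approximate message passing converges to the solution when $n$ and $d$ grow proportionally and the iteration count is sent to infinity afterwards [10]. In the same scaling, Celentano et al. [11] characterize the best error for estimating the true parameter within a general class of first-order methods. These analyses do not resolve errors that are exponentially small in the dimension.

### 1.3 This work

Define

$$R_t:=\frac{\binom st}{\binom nt}=\prod_{k=0}^{t-1}\frac{s-k}{n-k},\qquad T(\varepsilon):=\min\{t\ge0:R_t\le\varepsilon\}, \tag{2}$$

with $R_t=0$ for $t>s$. We prove that $T(\varepsilon)$ is the gradient complexity of the Lasso up to an additive polylogarithm (Theorem 3.1). This holds for well-conditioned Gaussian data with known feature covariance, throughout the range of $s$ in which all $s$-column submatrices are well conditioned. The dimension may be much larger than $n$.

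One formula thus describes a linear phase with rate $s/n$, a superlinear phase, and exact termination after about $s$ evaluations. Theorem 3.3 gives a lower bound for other polyhedral regularizers, and Theorem 4.1 treats large mini-batches.

## 2 A two-stage algorithm

Let $\Sigma$ be the feature covariance. The first stage finds the signed support by proximal steps in the norm

$$\|u\|_\sharp^2:=\|u\|_2^2+\|u\|_1^2/\bar k .$$

The second stage runs preconditioned CG on that support, augmented with the directions visited in the first stage. The parameters $L,\bar k,t_0$ are set in Section 3.1. We write $y_S$ for $y$ with its entries outside $S$ set to zero.

> **Algorithm 1** $(L,\bar k,t_0,\Sigma)$
>
> *First stage: identify the support.* Set $y^0=0$. For $j=0,\dots,t_0-1$,
> $$y^{j+1}=\arg\min_y\ \langle\nabla f(y^j),y\rangle+\tfrac L2\|y-y^j\|_\sharp^2+\lambda\|y\|_1 .$$
> Let $\hat S=\{i:|y^{t_0}_i|>\frac12(nd)^{-2}\}$, and let $\zeta$ hold the signs of $y^{t_0}$ on $\hat S$.
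>
> *Second stage: solve on the support.* Define $Q(x)=f(x)+\lambda\langle\zeta,x\rangle$ on $\mathbb R^{\hat S}$. Evaluate $\nabla f$ at $y^j_{\hat S}$ for $j<t_0$, and let $V$ be the span of these points. Repeat:
> 1. Set $x=\arg\min_{V}Q$. Stop if $\nabla Q(x)=0$.
> 2. Set $v=\Sigma_{\hat S\hat S}^{-1}\nabla Q(x)$, evaluate $\nabla f(v)$, and add $v$ to $V$.

Since $\nabla f$ is affine, step 1 needs no new evaluation. Combining shrinkage with CG on the active set is an established idea [16], as is augmented CG [17]. Our contribution is the analysis and the matching lower bound.

## 3 Complexity analysis

### 3.1 Assumptions

Fix $\Lambda\ge2$. The letters $c,C$ denote positive constants that depend only on $\Lambda$ and may change between occurrences.

**A.1** *(Gaussian data).* The rows of $[A,b]$ are independent $\mathcal N(0,\tilde\Sigma)$ vectors, and $\Lambda^{-1}I\preceq\tilde\Sigma\preceq\Lambda I$.

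This is the Gaussian linear model with a well-conditioned design and a bounded signal-to-noise ratio. Almost surely, the Lasso solution is unique and $s:=\|x^\star\|_0\le n$ [18].

**A.2** *(Sparsity range).* The integer $\bar s\in[1,d]$ satisfies $\bar s\le(1-1/\Lambda)n$ and $\bar s\log(ed/\bar s)\le\Lambda n$.

Our Lasso results hold on the event $s\le\bar s$. This range includes the usual RSC regime, where $s$ is at most a constant multiple of the true sparsity [19]. When $d=O(n)$, it also allows $s$ to be any fixed fraction of $n$ below one.

For a failure probability $\delta\in(0,1)$, set

$$H=\log(e+d/n),\quad k_1=\Big\lfloor\frac n{4\Lambda H}\Big\rfloor,\quad \bar k=\bar s+2k_1,\quad t_0=\Big\lceil C_0\Big(\log(nd)+\frac{H^4}{\delta^2}\Big)\Big\rceil .$$

Here $C_0$ and $L$ are sufficiently large constants depending only on $\Lambda$.

A *first-order method* queries points $x^1,x^2,\dots$ and receives $f(x^t)$ and $\nabla f(x^t)$ in exact arithmetic. Each query may be any measurable function of the earlier answers and an independent random seed. The method may know $g$, $\lambda$ and $\tilde\Sigma$, and hence the true regression vector. An output can always be treated as one more query.

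### 3.2 Main results

**Theorem 3.1.** *Let $g=\|\cdot\|_1$ and $\lambda>0$. Assume A.1, A.2 and $n\ge Ct_0$.*

*(i) For every first-order method, the following holds with probability at least $1-\delta$. If $s\le\bar s$, then for all $\varepsilon\ge0$ and all $t<T(\varepsilon)-Ct_0$,*
$$F(x^t)-F(x^\star)>\varepsilon\quad\text{and}\quad\|x^t-x^\star\|_2^2>\varepsilon .$$

*(ii) With probability at least $1-\delta$, if $s\le\bar s$, then for all $\varepsilon\ge0$, Algorithm 1 reaches within $T(\varepsilon)+Ct_0\log n$ evaluations a point $x$ with*
$$F(x)-F(x^\star)\le\varepsilon\quad\text{and}\quad\|x-x^\star\|_2^2\le\varepsilon .$$

**Corollary 3.2.** *Under the same assumptions, and in the same probabilistic sense:*

*(a) computing $x^\star$ exactly takes $s\pm O(t_0\log n)$ evaluations;*

*(b) if $t_0\log n\ll T(\varepsilon)\ll s$, then reaching accuracy $\varepsilon$ takes*
$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(n/s)}$$
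*evaluations.*

This follows from $T(0)=s+1$ and from $\log R_t=-t\log(n/s)+O(t^2/s)$ for $t\le s/2$.

The lower bound extends beyond the Lasso. The faces of the epigraph of a polyhedral convex function $g$ partition its domain into finitely many relatively open *pieces*, on each of which $g$ is affine. Let $\sigma^2$ be the conditional variance of a response given its features, and write $\|u\|_\Sigma^2=u^\top\Sigma u$.

**Theorem 3.3.** *Let the rows of $[A,b]$ be independent $\mathcal N(0,\tilde\Sigma)$ for any $\tilde\Sigma\succ0$, and let $n\ge C$. Fix an integer $8\le s\le(1-1/\Lambda)n$ and a number $h\ge1$ with $sh\le\Lambda n$. Suppose that $g$ is polyhedral with at most $e^{sh}$ pieces of dimension $s$. For every first-order method, with probability at least $1-e^{-s}$, every minimizer $x^\star$ lying in such a piece satisfies*
$$\|x^t-x^\star\|_\Sigma^2\ge\sigma^2R_t\,e^{-C(\sqrt{th}+h)}\qquad(1\le t\le s/2). \tag{3}$$

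For the $\ell_1$ norm and for one-dimensional total variation one may take $h=\log(2ed/s)$.

**Proof technique.** Fix a piece. We show that query $k+1$ can reduce the squared distance from its solution to the span of the queries by no more than an explicit Beta variable, of mean about $(s-k)/(n-k)$. These variables are dependent, and we control their product with a martingale.

The relevant piece depends on the data. Theorem 3.3 pays for this with a union bound. For Theorem 3.1 we show that $t_0$ queries determine the piece, so its selection changes the conditional law of the Hessian only through low-rank terms. A determinant potential shows that these terms delay CG by $O(t_0\log n)$ steps. Complete proofs are in the supplementary material.

**Structure-adaptive convergence.** In the bound of [1], sparsity enters through an RSC constant that stays bounded as $s$ decreases. The optimal rate keeps improving, through the factor $\log(n/s)$. The main term $T(\varepsilon)$ depends on $\lambda$, $d$ and $\tilde\Sigma$ only through $s$.

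**The additive term.** For fixed $\delta$, the gap between the two bounds is $O(\log^2n)$ when $d=O(n)$, and $O(\log^5(nd))$ in general. Theorem 3.1 identifies the leading order only when $T(\varepsilon)$ is much larger than this gap.

## 4 Mini-batch methods

Split the samples into $m$ fixed groups of equal size. A *mini-batch method* chooses a group and a point $x^t$ at each call, and receives the value and gradient of that group's loss. Thus $m$ calls make one pass. This includes variance-reduced methods run on these groups, with any momentum, restart schedule or sampling order. The order can matter: round-robin updates help message passing in spiked matrix models [20].

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, for every mini-batch method the following holds with probability at least $1-\delta$. If $s\le\bar s$, then every $t\ge1$ with $t+mt_0\le c\min\{s,n/m\}$ satisfies*
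$$\|x^t-x^\star\|_2^2\ge e^{-\omega(t/m+Ct_0)},\qquad\omega:=\log\frac ns+\log\log\frac{en}s+C .$$

If $s=o(n)$, then $\omega=(1+o(1))\log(n/s)$, which is the rate per pass of Algorithm 1. Some restriction on the group size is necessary, because single-sample gradients reveal the whole objective in $O(1)$ passes.

## 5 Conclusion

For the Gaussian Lasso under A.1 and A.2, the solution's sparsity determines the optimal gradient count at every accuracy, up to an additive polylogarithm. The upper bound uses the feature covariance as a preconditioner. Our results do not settle the optimal rate when that covariance is unknown, when the design is non-Gaussian, or when the regularizer is curved, as the nuclear norm is.

---

# Supplementary Material

Section A collects Gaussian tools. Section B proves the lower bound on one piece, and Section C analyzes the first stage. Sections D and E prove Theorems 3.1 and 4.1. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

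## A Gaussian tools

Let $Z$ be an $n\times k$ standard Gaussian matrix. By [21], with probability at least $1-2e^{-y^2/2}$, every unit vector $u$ satisfies
$$\sqrt n-\sqrt k-y\le|Zu|\le\sqrt n+\sqrt k+y. \tag{4}$$
By [22, Prop. A.3], if $2\le k\le n$, then
$$\mathbb P\big(\sigma_{\min}(Z)\le y\sqrt n\big)\le\Big(\frac{eny}{n-k+1}\Big)^{n-k+1}. \tag{5}$$

Let $\mathcal W(\nu,\Gamma)$ be the law of $Z^\top Z$ when $Z$ has $\nu$ independent $\mathcal N(0,\Gamma)$ rows. If $M\succeq0$ is positive definite on a subspace $V$, define its Schur complement $M/V$ by
$$u^\top(M/V)u=\min_{y\in u+V}y^\top My .$$
Then $(M/V)u=My$ for the minimizing $y$. The matrix $M-M/V$ is positive semidefinite, has range $MV$, agrees with $M$ on $V$, and is determined by the action of $M$ on $V$.

**Lemma A.1** (adaptive Bartlett decomposition; cf. [15]). *Let $X\sim\mathcal W(\nu,\Gamma)$ with $\Gamma\succ0$. Let $\mathcal F_k$ be generated by an independent seed and $Xv_1,\dots,Xv_k$, where the $v_k$ are linearly independent and $v_k$ is $\mathcal F_{k-1}$-measurable. Put $V_k=\operatorname{span}(v_1,\dots,v_k)$.*

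*For $k\le\nu$, the conditional law of $X/V_k$ given $\mathcal F_k$ is $\mathcal W(\nu-k,\Gamma/V_k)$. Moreover,*
$$(X/V_{k-1})v_k=\chi_k^2(\Gamma/V_{k-1})v_k+\chi_k\sqrt{\gamma_k}\,\xi_k,\qquad\gamma_k=v_k^\top(\Gamma/V_{k-1})v_k, \tag{6}$$
*where, given $\mathcal F_{k-1}$, the variable $\chi_k^2$ is chi-square with $\nu-k+1$ degrees of freedom and $\xi_k\sim\mathcal N(0,\Gamma/V_k)$ is independent of it.*

*Proof.* Write $X=Z^\top Z$ and $Z=Zv_1(\Gamma v_1)^\top/\gamma_1+Z'$. The rows of $Z'$ are $\mathcal N(0,\Gamma/V_1)$ and independent of $Zv_1$. Put $u=Zv_1/|Zv_1|$. Then (6) holds with $\chi_1^2=|Zv_1|^2/\gamma_1$ and $\xi_1=Z'^\top u$. Also $X/V_1=Z'^\top(I-uu^\top)Z'$ has the stated law and is independent of $(\chi_1,\xi_1)$. Repeat this argument conditionally on $\mathcal F_1,\mathcal F_2,\dots$ ∎

**Whitening.** Represent $x\in\mathbb R^d$ by $\tilde\Sigma^{1/2}(x,-1)\in\mathbb R^{d+1}$, and put
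$$W=\tilde\Sigma^{-1/2}[A,b]^\top[A,b]\,\tilde\Sigma^{-1/2}\sim\mathcal W(n,I).$$
Distances between represented points are $\Sigma$-distances. If $v$ represents $x$, then the pair $(f(x),\nabla f(x))$ carries the same information as $Wv$.

In lower bounds for first-order methods, we replace any query in the span of earlier ones by a vector outside that span. This only gives the method more information.

## B Proof of Theorem 3.3

A *face problem* consists of an $s$-dimensional subspace $E\subset\mathbb R^{d+1}$ and vectors $z_0,\varphi$. Its solution is
$$z=\arg\min_{y\in z_0+E}\ \tfrac12y^\top Wy+\langle\varphi,y\rangle .$$
Each piece of $g$ defines a face problem. A minimizer of (1) in that piece is represented by $z$, since the piece is relatively open.

We use only finitely many face problems, all with $s<n$. So $W$ is almost surely positive definite on each $E$. For a sequence of queries as in Lemma A.1, put
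$$e_k=\operatorname{dist}(z,V_k)^2,\qquad m_k=s-k-2 .$$

**Lemma B.1.** *Suppose that the face problem is $\mathcal F_k$-measurable and $m_k\ge1$. Then $e_{k+1}\ge B_ke_k$, where, given $\mathcal F_k$,*
$$B_k\sim\operatorname{Beta}\Big(\frac{m_k}2,\frac{n-s+3}2\Big).$$

*Proof.* Condition on $\mathcal F_k$, and let $P$ project onto $V_k^\perp$. By Lemma A.1,
$$W=K+PZ^\top ZP, \tag{7}$$
where $K\succeq0$ is known and has rank $k$, and $Z$ is standard Gaussian with $n-k$ rows.

Choose a subspace $N\subset E$ of dimension $m_k$ on which
$$Ku=0,\qquad\langle\varphi,u\rangle=0,\qquad\langle Pv_{k+1},u\rangle=0 .$$
Since $K$ is positive definite on $V_k$, the map $P$ is injective on $N$. Its image $N'=PN$ is orthogonal to $V_{k+1}$.

Each point of $z_0+E$ is uniquely $y+u$ with $u\in N$ and $y\in(z_0+E)\cap N'^\perp$. Let $Z_1$ and $Z_2$ be the restrictions of $Z$ to $N'$ and to $V_k^\perp\cap N'^\perp$. They are independent, and the objective equals
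$$\tfrac12y^\top Ky+\langle\varphi,y\rangle+\tfrac12|Z_2Py+Z_1Pu|^2 .$$
Minimizing over $u$ gives $Pu=-Z_1^+Z_2Py$. The optimal $y$ therefore depends only on $Z_1$ and $(I-Z_1Z_1^+)Z_2$. Given these two matrices, the component of $Z_2$ in the range of $Z_1$ is still standard Gaussian. Hence, at the solution,
$$|Pu|^2=\Theta\,|Py|^2,\qquad\Theta=\xi^\top(Z_1^\top Z_1)^{-1}\xi,$$
with $\xi\sim\mathcal N(0,I_{m_k})$ independent of $Z_1$.

By Hotelling's identity [23, Thm. 3.2.12], $\Theta$ is a ratio of independent chi-square variables with $m_k$ and $(n-k)-m_k+1=n-s+3$ degrees of freedom. Finally, $e_k=|Py|^2+|Pu|^2$, and $e_{k+1}\ge|Pu|^2$ because $N'\perp V_{k+1}$. Take $B_k=\Theta/(1+\Theta)$. ∎

The digamma function satisfies $\log x-1/x\le\psi(x)\le\log x$ and $0<\psi'(x)\le1/x+1/x^2$. Therefore
$$\mathbb E\log B_k\ge\log\frac{s-k}{n-k}-\frac C{m_k},\qquad\mathbb E\,e^{-q(\log B_k-\mathbb E\log B_k)}\le e^{Cq^2/m_k}\quad(0\le q\le m_k/4). \tag{8}$$

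**Proposition B.2.** *Fix $c_1,M>0$. Let the face problem be $\mathcal F_{k_0}$-measurable, and let $\pi$ be the conditional probability that $W|_E\succeq c_1nI$ fails. Let $k_0\le t\le s-2$, $0<q\le(s-t-1)/8$ and $u>0$. For $n\ge C$, with conditional probability at least $1-e^{-u}-2n^3(\pi+e^{-Mn})$, all $k\in[k_0,t]$ satisfy*
$$e_k\ge e_{k_0}\frac{R_k}{R_{k_0}}\exp\Big(-C-C(1+q)\sum_{j=k_0}^{t-1}\frac1{m_j}-\frac uq\Big). \tag{9}$$
*Here $C$ may also depend on $c_1$ and $M$.*

*Proof.* **Step 1: $\log e_k$ is conditionally concentrated.** Condition on $\mathcal F_k$. In (7), restrict $Z$ to $P(E+\mathbb Rz_0)$. This restriction determines $z$ and has at most $s+1$ columns.

Consider two values $Z,Z'$, with matrices $W,W'$ and solutions $z,z'$. Their optimality conditions give
$$\langle z'-z,W'(z'-z)\rangle=\langle z'-z,(W-W')z\rangle .$$
Consequently
$$|z'-z|\le\frac{(\|Z\|+\|Z'\|)\,\|Z-Z'\|}{\lambda_{\min}(W'|_E)}\sqrt{e_k(Z)} . \tag{10}$$
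In particular, given $\mathcal F_k$, either $e_k$ vanishes identically or it never vanishes. If $e_{k_0}=0$, there is nothing to prove. Otherwise Lemma B.1 shows that $e_k>0$ for all $k\in[k_0,t]$.

Let $\Omega_k$ be the set of $Z$ for which $W|_E\succeq c_1nI$ and $\|Z\|\le C_1\sqrt n$. By (10) and symmetry, on $\Omega_k$,
$$|\log e_k(Z)-\log e_k(Z')|\le Cn^{-1/2}\|Z-Z'\|\le C .$$
Extend $\log e_k$ from $\Omega_k$ with the same Lipschitz constant, and truncate the extension to the smallest closed interval containing its original range. Call the result $\phi_k$, with $\phi_k=0$ if $\Omega_k$ is empty. Put $\mu_k=\mathbb E[\phi_k\mid\mathcal F_k]$. Then, using Gaussian concentration,
$$|\phi_k-\mu_k|\le C,\qquad\mathbb E[e^{-2q(\phi_k-\mu_k)}\mid\mathcal F_k]\le e^{Cq^2/n}. \tag{11}$$

**Step 2: a martingale.** Let $\mathcal G$ be the event that the matrix in (7) lies in $\Omega_k$ for all $k\in[k_0,t]$, and that $B_k\ge e^{-n^2}$ for all $k\in[k_0,t)$. Put $\pi_k=\mathbb P(\mathcal G^c\mid\mathcal F_k)$. By (4) and (8), a large $C_1$ gives $\pi_{k_0}\le\pi+e^{-Mn}$. By Doob's inequality, except with probability $2n^3\pi_{k_0}$, the event $\mathcal G$ holds and all $\pi_k\le n^{-3}$.

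On $\mathcal G$ we have $\phi_{k+1}-\phi_k\ge\log B_k\ge-n^2$. So whenever $\pi_{k+1}<1$, (11) gives $\mu_{k+1}-\mu_k\ge-Cn^2$. In that case $\phi_{k+1}-\phi_k-\log B_k\ge-Cn^2$ holds off $\mathcal G$ as well. Taking conditional expectations gives
$$\mu_{k+1}-\mu_k\ge\mathbb E\log B_k+D_k-Cn^2\pi_{k+1}, \tag{12}$$
where
$$D_k=\mathbb E\big[\phi_k-\mu_k+\log B_k-\mathbb E\log B_k\ \big|\ \mathcal F_{k+1}\big].$$

Jensen's inequality, Cauchy–Schwarz, (8) and (11) give $\mathbb E[e^{-qD_k}\mid\mathcal F_k]\le e^{Cq^2/m_k}$. By the maximal inequality for nonnegative supermartingales, except with probability $e^{-u}$, every partial sum of the $D_k$ is at least $-Cq\sum_j1/m_j-u/q$. Summing (12), and using (8) and (11), proves (9). ∎

**Proof of Theorem 3.3.** Fix a piece of dimension $s$ and a time $t\le s/2$. Take $M=\Lambda+3$. By (5), a small $c_1$ gives $\pi\le e^{-Mn}$ at $k_0=0$. Apply Proposition B.2 with
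$$u=3sh,\qquad q=\frac s{32}\min\{1,\sqrt{h/t}\}.$$
We have $\sum_{j<t}1/m_j\le3t/s$ and $e_0=|z|^2\ge\sigma^2$. Hence
$$e_t\ge\sigma^2R_t\,e^{-C(\sqrt{th}+h)}. \tag{13}$$
The failure probability, summed over pieces and times, is at most
$$\tfrac s2e^{sh}\big(e^{-3sh}+4n^3e^{-Mn}\big)\le e^{-s}.$$
The vector representing $x^t$ lies in $V_t$, so (13) implies (3). ∎

## C Identification of the support

Write $S$ for the support of $x^\star$, and put $D(x)=F(x)-F(x^\star)$ and $\kappa=H^4/\delta^2$.

**Lemma C.1.** *Under the assumptions of Theorem 3.1, except with probability $e^{-n}$,*
$$c\sqrt n\le\sigma_{\min}([A_J,b])\le\|[A_J,b]\|\le C\sqrt n\qquad\text{for all }|J|\le\bar k. \tag{14}$$
*With probability at least $1-\delta/2$, (14) holds and $s\le\bar s$ implies:*

*(a) $|x_j^\star|>(nd)^{-2}$ for all $j\in S$;*

*(b) $\|x-x^\star\|_\sharp^2\le C\,D(x)\,(1+\kappa D(x))$ for all $x$;*

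*(c) the first stage returns the signed support of $x^\star$.*

*Proof.* There are at most $(e+ed/k)^k$ subsets of size at most $k$. A set of size at most $\bar k$ is a union of one set of size at most $\bar s$ and two of size at most $k_1$. So there are at most $e^{Cn}$ such sets. Since $\bar k\le(1-\frac1{2\Lambda})n$, (14) follows from (4), (5) and a union bound. If $s\le\bar s$, it shows that the residual $r=b-Ax^\star$ has $|r|\ge c\sqrt n$.

**Leaving out a column.** Let $r^j$ be the Lasso residual with column $j$ deleted, and put $\theta_j=\langle A_j,r^j\rangle/n$. Given $b$ and the other columns, $\theta_j$ is Gaussian with some mean and with standard deviation $\sigma_j\ge c|r^j|/n$. By the optimality conditions, $j\notin S$ if and only if $|\theta_j|\le\lambda$. In that case $r^j=r$.

**Proof of (a).** The Lasso residual is the projection of the response onto a convex set, so it is nonexpansive in the response. The vector $r$ is the residual of the problem without column $j$ and with response $b-A_jx_j^\star$. Thus $|r-r^j|\le|A_j||x_j^\star|$.

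If $j\in S$, then $|\langle A_j,r\rangle|=n\lambda$. If also $|x_j^\star|\le(nd)^{-2}$, then (14) gives $|r^j|\ge c\sqrt n$ and
$$\big||\theta_j|-\lambda\big|\le C(nd)^{-2}\le C\sqrt n\,(nd)^{-2}\sigma_j .$$
The inequality between the outer terms has probability at most $C\sqrt n(nd)^{-2}$. A union bound over $j$ proves (a), with failure probability at most $C/n$.

**Proof of (b).** For a standard normal $G$, any $y\in\mathbb R$ and $0<w\le H^{-1/2}$,
$$\mathbb P(y-w\le G\le y)\le Cw\sqrt H\,\mathbb P(G>y)+we^{-2H}.$$
For $y\le3\sqrt H$ this follows from the Gaussian tail-to-density ratio. For larger $y$ it follows by bounding the density.

Apply this to $\pm\theta_j$ and sum over $j$. Since $s\le n$ and $de^{-2H}\le n$,
$$\mathbb E\,\#\{j:\lambda-w\sigma_j\le|\theta_j|\le\lambda\}\le Cw\sqrt H\,n .$$
Take $w=c\delta H^{-3/2}$. By Markov's inequality, this count is at most $k_1$ except with probability $\delta/4$. So there is a set $J\supset S$ with $|J|\le s+k_1$ such that
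$$|\nabla_jf(x^\star)|\le\lambda-\varrho\quad(j\notin J),\qquad\varrho=c\delta H^{-3/2}n^{-1/2}.$$
For $u=x-x^\star$ it follows that
$$D(x)=\frac{|Au|^2}{2n}+\sum_j\big(\lambda|x_j|+x_j\nabla_jf(x^\star)\big)\ge\frac{|Au|^2}{2n}+\varrho\|u_{J^c}\|_1 . \tag{15}$$

Split $u_{J^c}$ into blocks of $k_1$ entries in decreasing order of magnitude. The Euclidean norms of the blocks after the first sum to at most $\|u_{J^c}\|_1/\sqrt{k_1}$. Apply the lower bound in (14) to $J$ together with the first block, and the upper bound to the other blocks. This gives
$$|u|\le C\big(|Au|/\sqrt n+\|u_{J^c}\|_1/\sqrt{k_1}\big).$$
Also $\|u\|_1/\sqrt{\bar k}\le|u|+\|u_{J^c}\|_1/\sqrt{k_1}$. Since $\varrho^2k_1\ge c/\kappa$, these bounds and (15) prove (b).

**Proof of (c).** The same splitting, with blocks of size $\bar k$, gives $|Au|^2/n\le L\|u\|_\sharp^2$ for all $u$. So each first-stage step minimizes an upper bound on $F$. Comparing with the segment from $y^j$ to $x^\star$ gives
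$$D(y^{j+1})\le\min_{0\le\alpha\le1}\Big\{(1-\alpha)D(y^j)+\frac{L\alpha^2}2\|y^j-x^\star\|_\sharp^2\Big\}\le D(y^j)-\frac{cD(y^j)}{1+\kappa D(y^j)} .$$
We have $D(0)\le|b|^2/2n\le C$. After $C\kappa$ steps the gap is at most $1/\kappa$, and after $C\log(nd)$ more it is at most $(nd)^{-5}$. By (b), $|y^{t_0}-x^\star|<\frac12(nd)^{-2}$. Now (a) proves (c). ∎

## D Proof of Theorem 3.1

When $s\le\bar s$, we have
$$R_{k+1}\le(1-1/\Lambda)R_k . \tag{16}$$

### D.1 The lower bound

Given a method, run the first stage of Algorithm 1 before it. If $s<2t_0$, the claim is trivial because $T(\varepsilon)\le s+1$. So consider $2t_0\le s\le\bar s$.

Apply (13) for each such $s$, with $h=\log(2ed/s)$ and with $\Lambda+1$ in place of $\Lambda$. Since $h\le Ct_0$, except with probability $C/n$ every corresponding face problem satisfies
$$e_{t_0}\ge R_{t_0}e^{-Ct_0}. \tag{17}$$

The face problem of $(\hat S,\zeta)$ is $\mathcal F_{t_0}$-measurable. When $2t_0\le|\hat S|\le\bar s$, apply Proposition B.2 to it with
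$$k_0=t_0,\quad t=|\hat S|-2,\quad q=1/8,\quad u=\log n,\quad M=1 .$$
By (14), a small $c_1$ gives $\mathbb E[\pi\mathbf 1_{|\hat S|\le\bar s}]\le e^{-n}$. Combine this with (17) and Lemma C.1(c). Outside an event of probability $\delta$, the true solution satisfies
$$e_k\ge R_ke^{-Ct_0}\qquad(t_0\le k\le s-2). \tag{18}$$

We may assume $\varepsilon<1$. Suppose that the method's query $x^t$ meets either accuracy criterion. By Lemma C.1(b) and $\kappa\le n$, we get $\|x^t-x^\star\|_\Sigma^2\le Cn\varepsilon$.

If $t+t_0>s-2$, then $T(\varepsilon)\le t+t_0+2$. Otherwise (18) gives $R_{t+t_0}\le e^{Ct_0}\varepsilon$, and (16) gives $T(\varepsilon)\le t+Ct_0$. This proves (i). ∎

### D.2 The upper bound

**Step 1: the conditional Hessian.** Condition on all evaluations made before the loop. Write $s=|\hat S|$, and suppose $s\le\bar s$. Consider the images under $\tilde\Sigma^{1/2}$ of three subspaces:

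- $E$, the image of $\mathbb R^{\hat S}\times\{0\}$;
- $V\subset E$, the image of the initial search space;
- $U$, the image of the span of $(0,1)$ and the vectors $(y^j_{\hat S^c},0)$ for $j<t_0$.

The queries made so far span $V\oplus U$, and each summand has dimension at most $t_0$. Before whitening, $E$ and $U$ use disjoint coordinates. So A.1 gives $|v+u|\ge|v|/\Lambda$ for $v\in E$ and $u\in U$.

Let $E'=E\cap V^\perp$ and $s'=\dim E'$. Eliminating $V$ turns the loop into ordinary CG on $E'$, with matrix $M=(W/V)|_{E'}$ and a known initial residual $w_0$. By Lemma A.1,
$$M=X+G,\qquad X\sim\mathcal W(\nu,\Gamma),\qquad\nu\ge n-2t_0 .$$
Here $G\succeq0$ is known, and $v^\top\Gamma v=\operatorname{dist}(v,V\oplus U)^2$. Thus $\Lambda^{-2}I\preceq\Gamma\preceq I$.

Both $G$ and $I-\Gamma$ have rank at most $\dim U$. Let $O$ have $r\le2t_0$ orthonormal columns spanning their ranges.

**Step 2: the Lanczos coefficients.** Let $q_1,q_2,\dots$ be the Lanczos vectors of $(M,w_0)$. Put $\mathcal K_k=\operatorname{span}(q_1,\dots,q_k)$, and let $P_k$ project onto $\mathcal K_k^\perp$ in $E'$. Then $P_kMq_k=\beta_kq_{k+1}$. The matrix $M|_{\mathcal K_t}$ is tridiagonal in this basis, so the CG residual satisfies
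$$|w_t|=|w_0|\,\frac{\beta_1\cdots\beta_t}{\det(M|_{\mathcal K_t})}. \tag{19}$$
CG is exact after at most $s'$ steps. We need only consider $t<s'$, before termination.

The $q_k$ are adaptive queries to $X$, so Lemma A.1 applies. Since $G\succeq0$,
$$\det(M|_{\mathcal K_t})\ge\det(X|_{\mathcal K_t})=\det(\Gamma|_{\mathcal K_t})\prod_{k\le t}\chi_k^2\ge\Lambda^{-2r}\prod_{k\le t}\chi_k^2 . \tag{20}$$

Let $y_k$ and $y_k'$ minimize the quadratic forms of $X$ and $\Gamma$ over $q_k+\mathcal K_{k-1}$. Their squared norms are at most the respective condition numbers. Since $M\mathcal K_{k-1}\subset\mathcal K_k$, we have $\beta_kq_{k+1}=P_kMy_k$. Using (6) and $P_ky_k'=0$, we obtain
$$\beta_kq_{k+1}=\chi_k\sqrt{\gamma_k}\,\xi_k+P_kp_k,\qquad p_k:=Gy_k-\chi_k^2(I-\Gamma)y_k'\in\operatorname{range}(O). \tag{21}$$

Now $\gamma_k\le1$ and $\Gamma/\mathcal K_k\preceq P_k$. So the first term in (21) has squared norm at most $\chi_k^2\tau_k^2$, where $\tau_k^2=\xi_k^\top(\Gamma/\mathcal K_k)^+\xi_k$ is chi-square with $s'-k$ degrees of freedom. All the $\chi_k$ and $\tau_k$ are independent.

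By (4), (14) and chi-square tail bounds, outside an event of probability $C/n$, the matrix $X$ has condition number at most $C$, we have $\|G\|\le Cn$, and all $k<s'$ satisfy
$$1\le\chi_k^2\le2n,\qquad\tau_k^2\ge n^{-4},\qquad|p_k|\le Cn. \tag{22}$$

**Step 3: a determinant potential.** Set $\eta=n^{-4}$ and $\Phi_k=\det(\eta^2I+O^\top P_kO)$. Then $\eta^{2r}\le\Phi_k\le(1+\eta^2)^r$. Since $P_{k+1}=P_k-q_{k+1}q_{k+1}^\top$, the determinant lemma gives
$$\frac{\Phi_{k+1}}{\Phi_k}=1-q_{k+1}^\top O(\eta^2I+O^\top P_kO)^{-1}O^\top q_{k+1}=\min_a\big\{|q_{k+1}-P_kOa|^2+\eta^2|a|^2\big\}.$$
Take $a=O^\top p_k/\beta_k$. By (21) and (22),
$$\beta_k^2\,\frac{\Phi_{k+1}}{\Phi_k}\le\chi_k^2\tau_k^2+\eta^2|p_k|^2\le(1+1/n)\chi_k^2\tau_k^2 .$$
The potentials telescope. Together with (19) and (20), this gives
$$|w_t|^2\le n^{Ct_0}|w_0|^2\prod_{k=1}^t\frac{\tau_k^2}{\chi_k^2}. \tag{23}$$

**Step 4: conclusion.** The factors in (23) are independent, and
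$$\mathbb E\frac{\tau_k^2}{\chi_k^2}=\frac{s'-k}{\nu-k-1}\le\frac{s-k+1}{n-k+1}\Big(1+\frac{Ct_0}n\Big).$$
By Doob's inequality, except with probability $1/n$, the product in (23) is at most $ne^{Ct_0}R_t$ for all $t<s'$.

On the event of Lemma C.1, the minimizer of $Q$ is $x^\star$. Since $|Ax^\star-b|\le|b|$, (14) gives $|x^\star|\le C$ and hence $|w_0|\le Cn$. It also bounds the error of the current point by $C|w_t|/n$. After $t$ passes through the loop, therefore,
$$|x-x^\star|^2\le n^{Ct_0}R_t .$$
By (16), once $t\ge T(\varepsilon)+Ct_0\log n$, this is at most $(nd)^{-5}\min\{\varepsilon,1\}$. Lemma C.1(a) then shows that $x$ has the signs of $x^\star$. So $D(x)=|A(x-x^\star)|^2/2n\le\varepsilon$.

At most $2t_0$ evaluations precede the loop, and the total failure probability is at most $\delta/2+C/n\le\delta$. This proves (ii). ∎

## E Proof of Theorem 4.1

Run the first stage before the method, querying each of its points in every group. Consider the face problem of $(\hat S,\zeta)$, and write $s=|\hat S|$. By Lemma C.1(c), it suffices to bound the distance to its solution $z$.

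In this section, let $e_t$ be the squared distance from $z$ to the span of the first-stage queries and the method's first $t$ queries. Set $e_t=e_0$ for $t<0$. By (17), $e_0\ge e^{-C\omega t_0}$.

Condition on the history before the answer to call $t$, and let $V^{(i)}$ be the span queried in group $i$. Apply Lemma A.1 call by call. The groups' Schur complements are then independent and equal $Z^{(i)\top}Z^{(i)}$, where $Z^{(i)}$ vanishes on $V^{(i)}$, is standard Gaussian on its orthogonal complement, and has at least $n/2m$ rows. Stack these matrices into $Z$.

Let $N$ consist of the vectors in $E$ orthogonal to $\varphi$, to all answers so far, and to all queries including the current one. Put $Y=(E+\mathbb Rz_0)\cap N^\perp$. Then $\dim Y\le2(t+mt_0)+2$, which is a small constant fraction of $\min\{s,n/m\}$. In particular $\dim N\ge s/2$.

The restriction $Z_N$ is standard Gaussian and independent of $Z|_Y$. By (4), except with probability $n^{-3}$, the following hold for all $w\in ZY$, all $y\in Y$ and all $i$:
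$$\|Z_N\|^2\le Cn,\qquad|Z_N^\top w|^2\ge cs|w|^2,\qquad|Z^{(i)}y|^2\ge\frac{cn}m\operatorname{dist}(y,V^{(i)})^2 .$$

Write $z=y+u$ with $y\in Y$ and $u\in N$. Optimality along $N$ reads $Z_N^\top Z_Nu=-Z_N^\top Zy$. The three estimates give
$$|u|^2\ge\frac{cs}{nm}\sum_i\operatorname{dist}(y,V^{(i)})^2 .$$
Since $N$ is orthogonal to all queries, $e_t\ge|u|^2$ and $\operatorname{dist}(z,V^{(i)})^2=\operatorname{dist}(y,V^{(i)})^2+|u|^2$. Hence
$$e_t\ge\frac{cs}{nm}\sum_i\operatorname{dist}(z,V^{(i)})^2\ge\frac{cs}{nm}\sum_{j=1}^me_{t-j}. \tag{24}$$
The last inequality holds because the $j$-th most recently visited group has not been queried after time $\max\{t-j,0\}$. A union bound makes (24) hold for all admissible $t$.

If the constant in $\omega$ is large enough, then
$$\frac{cs}{nm}\sum_{j=1}^me^{\omega j/m}\ge\frac{cs}n\cdot\frac{e^\omega-1}\omega\ge1 .$$
The bound $e_t\ge e_0e^{-\omega(t/m+1)}$ holds for $-m\le t\le0$, and (24) extends it by induction to all admissible $t$. Finally, $\|x^t-x^\star\|_2^2\ge e_t/\Lambda$. ∎
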